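\documentclass[oneside,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[capitalize,noabbrev]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\afix}{\mathrm{StblFix}}
\newcommand{\conv}{\mathrm{cv}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\Jac}{\boldsymbol{J}}

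\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Width-Free Bounds on Stable Fixed Points in Iterated Tied-Weight PWL Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounds on the number of stable fixed points of piecewise linear (PWL) networks usually count the regions of a hyperplane arrangement, and so grow with the width. We ask whether the width is needed. For one hidden layer on $\R^d$, $d\geq2$, with non-decreasing activation and tied weights of norm at least $c$, we show that a width-free bound exists unless the activation has at least two flat pieces, one of which is a half-line. For ReLU and arbitrary tied weights, at most $\min\{(d+1)^k,\binom{k+D}{k}\}$ attractive fixed points have $k$ or fewer active neurons, where $D=(d^2+3d-2)/2$. For fixed $d$ we construct networks with $\Omega(k^{\binom d2+1})$ such points. The exponent of $k$ is therefore $d^2/2+O(d)$, in contrast to the exponent $d$ of the region count. Under the norm condition, the exponent of $1/c$ is $d^2+O(d)$.
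\end{abstract}

\section{Introduction}

Iterated autoencoders can serve as associative memories, with attractive fixed points as the stored items \cite{radha}. For PWL activations, Beise \cite{beise} and Pals et al.\ \cite{pals} use Zaslavsky's theorem \cite{zas} to obtain counts of order $n^d$ for $n$ neurons in dimension $d$. Our starting point is \cite[Theorem 5.1(1)]{beise}: a hard tanh network with tied weights of norm at least $1$ has at most $\sum_{j\leq d}\binom nj$ stable fixed points. The norm condition serves there to force the neurons into saturation. We ask what such a condition implies for other activations, and in particular whether adding neurons can still add arbitrarily many memories.

We determine the non-decreasing PWL activations for which it cannot (\cref{th:class}). ReLU is one of them. For ReLU we replace the width by the number $k$ of neurons that are active at a fixed point, and show that the worst case is polynomial in $k$ with exponent $d^2/2+O(d)$ (\cref{th:upper,th:lower}). \cref{th:norm} translates this back to the norm condition.

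The closest work concerns symmetric threshold-linear networks \cite{hahn}. Curto and Morrison \cite{curto} show, for zero diagonal and uniform input, that the supports of stable fixed points form an antichain, which gives the bound $\binom{n}{\lfloor n/2\rfloor}$. Lower bounds for related quadratic programs are given in \cite{bomze}. Restricting the region count to at most $k$ active neurons gives order $n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil}$ \cite{cs}. We know of no earlier bound in terms of $d$ and $k$ alone. Our counting borrows two ideas from discrete geometry: the use of skew set pairs by Alon and Kalai \cite{ak}, and the description of an optimum with few violated constraints by a small basis \cite{clarkson,mat}.

\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$, $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. The convex hull of $X$ is $\conv(X)$. Norms are Euclidean for vectors and spectral for matrices, and $\bQ\succ0$ means that $\bQ$ is positive definite.

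An activation $\phi:\R\to\R$ is \textbf{PWL} if it is continuous and finitely many intervals on which it is affine cover $\R$. The maximal such intervals, which are closed, are its \textbf{pieces}. A piece is \textbf{flat} if its slope is zero. A \textbf{tied network} of \textbf{width} $n$ is a map $f:\R^d\to\R^d$ of the form
\begin{equation}\label{net}
 f(\bx)=\bz+\sum_{j=1}^n\phi(\ell_j(\bx))\,\bom_j,\qquad \ell_j(\bx)=\bom_j^T\bx+u_j .
\end{equation}
The affine functions $\ell_j$ are its \textbf{neurons}, and $\bW$ is the matrix with columns $\bom_j$.

As in \cite{beise}, a fixed point is \textbf{attractive} if the iterates of all nearby points converge to it. It is \textbf{stable} if $f$ is differentiable near it and the Jacobian $\Jac_f$ has norm less than $1$ there. Stable fixed points are attractive, and they form the set $\afix(f)$.

We use three classical results.
\begin{itemize}
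\item \textbf{Helly's theorem.} A finite family of convex sets in $\R^d$ with empty intersection contains at most $d+1$ sets with empty intersection.
\item \textbf{The sunflower lemma} \cite{er}. Among any $(k+1)!\,r^{k+1}$ sets of size at most $k$, not necessarily distinct, there are $r$ whose pairwise intersections all coincide.
\item \textbf{The skew set-pair inequality} \cite{frankl,kalai}. Let $|A_i|\leq k$, $|B_i|\leq D$ and $A_i\cap B_i=\emptyset$ for $i\in[m]$. If $A_i\cap B_j\neq\emptyset$ whenever $i<j$, then $m\leq\binom{k+D}{k}$.
\end{itemize}
The last two follow from their usual uniform versions by padding each set with new elements.

\section{Activations with Width-Free Bounds}

In this section $\phi$ is PWL, non-decreasing and not constant. Its smallest and largest positive slopes are $\gamma_{\min}$ and $\gamma_{\max}$.

\begin{definition}
For $c>0$, let $S_\phi(d,c)$ be the supremum of $|\afix(f)|$ over all networks (\ref{net}), of all widths, with $\Vert\bom_j\Vert\geq c$ for every $j$.
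\end{definition}

The norm condition leaves room for only a few neurons on sloped pieces.

\begin{lemma}\label{lem:trace}
Let $\Vert\bom_j\Vert\geq c$ for all $j$, and let $\bx\in\afix(f)$. There are pieces $I_j(\bx)$ containing $\ell_j(\bx)$, with slopes $\gamma_j(\bx)$, such that $\Jac_f(\bx)=\sum_j\gamma_j(\bx)\bom_j\bom_j^T$. Fewer than $d/(\gamma_{\min}c^2)$ of these slopes are positive.
\end{lemma}
\begin{proof}
Being PWL and differentiable at $\bx$, the map $f$ is affine near $\bx$. Choose $\bv$ orthogonal to no $\bom_j$, and let $I_j(\bx)$ be the piece that contains $\ell_j(\bx+t\bv)$ for all small $t\geq0$. This gives the formula for the Jacobian. The second claim follows because its trace is less than $d$.
\end{proof}

This does not yet bound the number of stable fixed points, since each of them may use different neurons. Whether that can happen without limit depends only on the flat pieces.

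\begin{theorem}\label{th:class}
Let $d\geq2$ and $c>0$. Then $S_\phi(d,c)=\infty$ if, and only if, $\phi$ has at least two flat pieces and one of them is a half-line.
\end{theorem}
\begin{proof}
Suppose that such pieces exist. Replacing $\phi(t)$ by $-\phi(-t)$ and every $\ell_j$ by $-\ell_j$ leaves $f$ unchanged. So we may assume that $\phi=\phi_0$ on $(-\infty,t_0]$ and $\phi=\phi_0+\Delta$ near some $t_1$, where $\Delta>0$. Take distinct unit vectors $\bv_1,\ldots,\bv_n$ and put
\[
 \bom_j=M\bv_j,\qquad u_j=t_1-\Delta M^2,\qquad \bz=-\phi_0\sum_j\bom_j .
\]
Then $\ell_j(\Delta\bom_i)=t_1-\Delta M^2(1-\bv_i^T\bv_j)$. This equals $t_1$ for $j=i$, and is less than $t_0$ for $j\neq i$ once $M\geq c$ is large. Hence each of the $n$ points $\Delta\bom_i$ is a fixed point with zero Jacobian.

The converse is proved in \cref{sec:proofs}.
\end{proof}

Thus every bound for hard tanh must depend on the width, whereas ReLU and soft thresholding admit width-free bounds.

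\section{Sparse Fixed Points of ReLU Networks}\label{sec:relu}

We now take $\phi(t)=t^+$ and impose no condition on the norms. The \textbf{active set} of $\bx$ is $\sigma(\bx)=\{j:\ell_j(\bx)>0\}$. For $\sigma\subset[n]$ let
\[
 \bQ_\sigma=\bI-\sum_{j\in\sigma}\bom_j\bom_j^T .
\]

\begin{definition}
A fixed point $\ba$ is \textbf{$k$-sparse} if $|\sigma(\ba)|\leq k$, and \textbf{definite} if $\bQ_{\sigma(\ba)}\succ0$. Let $N(d,k)$ be the supremum of the number of $k$-sparse stable fixed points over all tied ReLU networks on $\R^d$, of all widths.
\end{definition}

Every attractive fixed point is definite, even where $f$ is not differentiable (\cref{lem:definite}). The following theorem therefore covers attractive and stable fixed points alike.

\begin{theorem}\label{th:upper}
Let $D=(d^2+3d-2)/2$. A tied ReLU network on $\R^d$ has at most
\[
 \min\left\{(d+1)^k,\ \binom{k+D}{k}\right\}
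\]
$k$-sparse definite fixed points. In particular, this number bounds $N(d,k)$.
\end{theorem}
\begin{proof}
See \cref{sec:proofs}. For the second bound, we identify each fixed point by $d$ successive convex minimization problems. Their minimizers, seen from the fixed point, form pairwise almost obtuse angles, which is why $d$ problems suffice. Each optimum is certified by a few inactive neurons, at most $D$ in total, and the set-pair inequality applies.
\end{proof}

One might expect the true order to be $k^d$, as if the network had only $O(k)$ neurons. This fails for every $d\geq3$.

\begin{theorem}\label{th:lower}
For all $d,k\geq1$,
\[
 N(d,k)\geq\left(\left\lfloor\frac{k}{2d^4}\right\rfloor+1\right)^{\binom d2+1}
 \qquad\text{and}\qquad
 N(d,k)\geq\left(\left\lfloor\frac dk\right\rfloor+1\right)^k .
\]
Both bounds are realized by fixed points at which no $\ell_j$ vanishes. Moreover, $N(1,k)=k+1$ and $N(d,1)=d+1$.
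\end{theorem}
\begin{proof}
The constructions are given in \cref{sec:proofs}. The main one places a copy of a $(d-1)$-dimensional network at every point of a grid on a paraboloid. Each copy has its own neurons, and these are inactive at all other copies.
\end{proof}

So $N(d,k)=\Theta(d^k)$ for fixed $k$. For fixed $d$, the growth in $k$ is polynomial with exponent between $\binom d2+1$ and $D$, and both equal $d^2/2+O(d)$.

\cref{th:upper} can also be read in the space of neurons. A positive semidefinite matrix $\bG$ of rank at most $d$ can be written as $\bW^T\bW$. For $\bz=0$, the map $\bs\mapsto\bW\bs$ is a bijection from the equilibria of $\dot\bs=-\bs+(\bG\bs+\bu)^+$ to the fixed points of $f$, and it takes supports to active sets. Also, $\bQ_\sigma\succ0$ holds exactly when the principal submatrix $(\bI-\bG)_\sigma$ is positive definite, that is, when $\sigma$ is a permitted set in the sense of \cite{hahn}. Hence the theorem bounds the number of equilibria with permitted support of size at most $k$, whatever the number of neurons.

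Neither stability nor tying can be dropped.

\begin{proposition}
Let $d\geq2$ and $n\geq1$. There is a tied ReLU network with $n$ fixed points having one active neuron each. There is also an untied one-hidden-layer ReLU network with $n$ stable fixed points having two active neurons each.
\end{proposition}
\begin{proof}
For the first claim take $\bom_j=M\bv_j$ with distinct unit vectors $\bv_j$, $u_j=-1$ and $\bz=0$. For large $M$, the point $\bom_j/(M^2-1)$ is fixed and activates only neuron $j$. For the second claim, apply the construction in \cref{th:class} to $\phi(t)=t^+-(t-1)^+$, and write each neuron as two ReLU neurons.
\end{proof}

\section{ReLU Networks with Weights Bounded Below}

We return to the norm condition. If $c\geq1$, no neuron can be active at a stable fixed point, so $S_{\mathrm{ReLU}}(d,c)=1$. The next result describes the growth as $c$ decreases.

\begin{theorem}\label{th:norm}
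For $d\geq2$ there are constants $A_d,B_d>0$ such that, for all $0<c<1$,
\[
 A_d\,c^{-(d^2-3d+4)}\leq S_{\mathrm{ReLU}}(d,c)\leq B_d\,c^{-(d^2+3d-2)} .
\]
Moreover, $S_{\mathrm{ReLU}}(d,c)\leq(d+1)^{d/c^2}$.
\end{theorem}
\begin{proof}
By \cref{lem:trace}, every stable fixed point is $\lfloor d/c^2\rfloor$-sparse. Both upper bounds thus follow from \cref{th:upper}.

For the lower bound let $k$ be the largest integer with $2kc^2<1$. If $k=0$, it suffices that $S_{\mathrm{ReLU}}(d,c)\geq1$. Otherwise, let $f$ be a network on $\R^{d-1}$ that realizes the first bound of \cref{th:lower}. Define a tied network $\tilde f$ on $\R^{d-1}\times\R$ with output bias $(\bz,0)$ by replacing each neuron $\ell_j$ with the two neurons
\[
 \ell_j(\bx)/\sqrt2+ct\qquad\text{and}\qquad\ell_j(\bx)/\sqrt2-ct .
\]
All new weight vectors have norm at least $c$. Let $\ba$ be one of the fixed points of $f$ being counted. No $\ell_j$ vanishes at $\ba$, so near $(\ba,0)$ we have
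\[
 \tilde f(\bx,t)=\big(f(\bx),\,2|\sigma(\ba)|c^2t\big).
\]
Thus $(\ba,0)\in\afix(\tilde f)$. Finally, $k\geq1/(4c^2)$ and $2\big(\binom{d-1}2+1\big)=d^2-3d+4$.
\end{proof}

\section{Numerical Comparison}

The table lists the exponent of $n$ in the region count next to our two exponents of $k$.
\begin{center}
\begin{tabular}{l|rrrrrrr}
$d$ & 1&2&3&4&5&6&10\\ \hline
region count, exponent of $n$ & 1&2&3&4&5&6&10\\
\cref{th:lower}, exponent of $k$ & 1&2&4&7&11&16&46\\
\cref{th:upper}, exponent of $k$ & 1&4&8&13&19&26&64
\end{tabular}
\end{center}
For $d=3$ and $n=1000$, the region bound is $166\,667\,501$. \cref{th:upper} allows at most $16$, $256$ and $735\,471$ attractive fixed points that are $2$-, $4$- and $16$-sparse, respectively. These three numbers remain valid at every width.

\section{Conclusion}

Under a lower bound on the norms of tied weights, the flat pieces of the activation decide whether width can supply arbitrarily many stable fixed points. For ReLU it cannot, and the worst case is governed by sparsity, with an exponent that is quadratic in the dimension. We have found the leading term of this exponent, but not its exact value for any $d\geq2$. It also remains open whether the factor $\log d$ in the bound $\log S_{\mathrm{ReLU}}(d,c)=O(d\log d)$ is necessary for fixed $c<1$.

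\section{Auxiliary Results and Proofs}\label{sec:proofs}

We first complete the classification.

\begin{proof}[Proof of \cref{th:class}, converse]
Assume that $\phi$ has at most one flat piece, or that all its flat pieces are bounded. Let $X=\afix(f)$ for a network with $\Vert\bom_j\Vert\geq c$. We pass to subsets of $X$ several times. Each time, the size of the subset tends to infinity with the size of the set, at a rate depending only on $\phi,d,c$. It therefore suffices to bound the last subset in terms of $\phi$ and $d$.

\emph{Step 1: a common core.} With the notation of \cref{lem:trace}, let $\pi(\bx)=\{j:\gamma_j(\bx)>0\}$. These sets have size at most $k:=\lfloor d/(\gamma_{\min}c^2)\rfloor$. By the sunflower lemma we may assume that $\pi(\bx)\cap\pi(\by)=\tau$ for all distinct $\bx,\by\in X$. By the pigeonhole principle we may also assume that, for each $j\in\tau$, the piece $I_j(\bx)$ and its slope $\gamma_j$ do not depend on $\bx\in X$.

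\emph{Step 2: common flat values.} We arrange the following for every $j\notin\tau$:
\begin{equation}\label{flat}
 \phi(\ell_j(\bx))\ \text{ has the same value }\beta_j\text{ for all }\bx\in X\text{ with }j\notin\pi(\bx).
\end{equation}
This is automatic if there is at most one flat piece. Otherwise the flat pieces lie in some interval $[-B,B]$ and have mutual distances at least some $w>0$.

Choose $\bx_0,\ldots,\bx_m\in X$ spanning a simplex of maximal volume in the affine hull of $X$. By Cramer's rule, all points of $X$ have barycentric coordinates in $[-1,1]$ with respect to this simplex. The set $T=\bigcup_i\pi(\bx_i)$ has at most $(d+1)k$ elements. Pass to a subset of $X$ on which $I_j(\bx)$ is constant for each $j\in T$, and on which each barycentric coordinate varies by less than $w/((d+1)B)$. For $j\notin T$ we have $|\ell_j(\bx_i)|\leq B$ for all $i$. So $\ell_j$ varies by less than $w$ on the subset and meets at most one flat piece there. This gives (\ref{flat}).

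\emph{Step 3: separated directions.} Assume $|X|\geq2$. Put $\bQ=\bI-\sum_{j\in\tau}\gamma_j\bom_j\bom_j^T$. For $\bx\in X$ and $j\in\pi(\bx)\setminus\tau$, put $s_j=\phi(\ell_j(\bx))-\beta_j$. All sums below run over these $j$. Stability gives $\bQ-\gamma_{\min}\sum\bom_j\bom_j^T\succ0$, so $\bQ$ defines an inner product $\langle\cdot,\cdot\rangle_{\bQ}$. By Steps 1 and 2, the fixed point equation takes the form
\[
 \bQ\bv_{\bx}=\sum s_j\bom_j,\qquad \bv_{\bx}:=\bx-\bx_*,
\]
with $\bx_*$ independent of $\bx\in X$. By the Cauchy--Schwarz inequality,
\[
 \Vert\bv_{\bx}\Vert_{\bQ}^2=\sum s_j\,\bom_j^T\bv_{\bx}\leq\Big(\sum s_j^2\Big)^{1/2}\gamma_{\min}^{-1/2}\Vert\bv_{\bx}\Vert_{\bQ}.
\]
For any other $\by\in X$ we have $s_j=\phi(\ell_j(\bx))-\phi(\ell_j(\by))$. Since $\phi$ is non-decreasing and $\gamma_{\max}$-Lipschitz,
\[
 \langle\bv_{\bx},\bv_{\bx}-\bv_{\by}\rangle_{\bQ}=\sum s_j\big(\ell_j(\bx)-\ell_j(\by)\big)\geq\frac1{\gamma_{\max}}\sum s_j^2\geq\frac{\gamma_{\min}}{\gamma_{\max}}\Vert\bv_{\bx}\Vert_{\bQ}^2 .
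\]
Applying this to whichever of the two vectors is shorter gives
\[
 \langle\bv_{\bx},\bv_{\by}\rangle_{\bQ}\leq(1-\gamma_{\min}/\gamma_{\max})\Vert\bv_{\bx}\Vert_{\bQ}\Vert\bv_{\by}\Vert_{\bQ}.
\]
At most one of the vectors $\bv_{\bx}$ is zero. The others enclose pairwise angles bounded below in terms of $\phi$, so their number is bounded in terms of $\phi$ and $d$.
\end{proof}

From now on $\phi$ is ReLU. We use the standard energy function
\[
 E(\bx)=\Vert\bx-\bz\Vert^2-\sum_j(\ell_j(\bx)^+)^2,\qquad \nabla E(\bx)=2(\bx-f(\bx)).
\]
For $\sigma\subset[n]$ define
\[
 q_\sigma(\bx,\by)=(\bx-\bz)^T(\by-\bz)-\sum_{j\in\sigma}\ell_j(\bx)\ell_j(\by),\qquad
 P_\sigma=\{\bx:\ell_j(\bx)\leq0\text{ for all }j\notin\sigma\}.
\]
The function $q_\sigma$ is symmetric and affine in each argument, and $E(\bx)=q_{\sigma(\bx)}(\bx,\bx)$.

For a fixed point $\ba$ write $\langle\bv,\bv'\rangle_{\ba}=\bv^T\bQ_{\sigma(\ba)}\bv'$ and $\Vert\bv\Vert_{\ba}^2=\langle\bv,\bv\rangle_{\ba}$. The fixed point equation says that $q_{\sigma(\ba)}(\ba,\cdot)$ has zero gradient. Hence, for all $\bx,\by$,
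\begin{equation}\label{center}
 q_{\sigma(\ba)}(\bx,\by)=E(\ba)+\langle\bx-\ba,\by-\ba\rangle_{\ba}.
\end{equation}

\begin{lemma}\label{lem:definite}
Every attractive fixed point $\ba$ is definite.
\end{lemma}
\begin{proof}
The function $\sum_j(\ell_j^+)^2$ is convex with gradient $2(f-\bz)$. For $\by=f(\bx)$ this gives
\[
 E(\by)\leq\Vert\by-\bz\Vert^2-\sum_j(\ell_j(\bx)^+)^2-2(\by-\bz)^T(\by-\bx)=E(\bx)-\Vert\by-\bx\Vert^2 .
\]
If $\bx\neq\ba$ is near $\ba$, its iterates converge to $\ba$, so $f(\bx)\neq\bx$ and $E(\bx)>E(\ba)$. Also $\sigma(\ba)\subset\sigma(\bx)$, so that $E(\bx)\leq q_{\sigma(\ba)}(\bx,\bx)$. By (\ref{center}), $\langle\bx-\ba,\bx-\ba\rangle_{\ba}>0$.
\end{proof}

Part (i) of the next lemma is the antichain property of \cite{curto} in our setting.

\begin{lemma}\label{lem:pair}
Let $\ba\neq\bb$ be definite fixed points.
\begin{enumerate}
\item[(i)] The set $\sigma(\ba)$ is not contained in $\sigma(\bb)$.
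\item[(ii)] If $\bp\in P_{\sigma(\ba)}\cap P_{\sigma(\bb)}$, then $\langle\bb-\ba,\bp-\ba\rangle_{\ba}\leq E(\bb)-E(\ba)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{center}), for every $\bp$,
\begin{equation}\label{symdiff}
 E(\ba)+\langle\bb-\ba,\bp-\ba\rangle_{\ba}-E(\bb)=q_{\sigma(\ba)}(\bb,\bp)-q_{\sigma(\bb)}(\bb,\bp)=\sum_{j\in\sigma(\ba)\triangle\sigma(\bb)}|\ell_j(\bb)|\,\ell_j(\bp).
\end{equation}
In (ii), every term on the right is non-positive.

For (i), suppose $\sigma(\ba)\subset\sigma(\bb)$. Then (ii) applies with $\bp=\ba$ and gives $E(\ba)\leq E(\bb)$. But $E(\bb)<q_{\sigma(\bb)}(\ba,\ba)\leq q_{\sigma(\ba)}(\ba,\ba)=E(\ba)$, a contradiction.
\end{proof}

Let $\cA$ be the set of $k$-sparse definite fixed points. It is finite by \cref{lem:pair}(i). Fix $\delta>0$ so small that
\begin{equation}\label{delta}
 \delta\,\bom_j^T\bQ_{\sigma(\ba)}^{-1}\bom_j<\ell_j(\ba)^2\qquad\text{for all }\ba\in\cA\text{ and }j\in\sigma(\ba).
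\end{equation}
The following lemma is a robust form of the familiar fact that pairwise obtuse vectors in an open half-space are linearly independent.

\begin{lemma}\label{lem:obtuse}
Let $\ba\in\cA$ and $j\in\sigma(\ba)$.
\begin{enumerate}
\item[(i)] If $\ell_j(\bp)\leq0$, then $\Vert\bp-\ba\Vert_{\ba}^2>\delta$.
\item[(ii)] If $\ell_j(\bp_s)\leq0$ for $s\in[m]$, and $\langle\bp_s-\ba,\bp_t-\ba\rangle_{\ba}\leq\delta$ for $s\neq t$, then $m\leq d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $h=\ell_j(\ba)>0$. If $\bom_j^T\bv\leq-h$, then the Cauchy--Schwarz inequality and (\ref{delta}) give $\Vert\bv\Vert_{\ba}^2>\delta$. This proves (i).

For (ii), let $\bv_s=\bp_s-\ba$, so that $\bom_j^T\bv_s\leq-h$. If $m>d$, there is a non-trivial relation
\[
 \bv:=\sum_{s\in S}\lambda_s\bv_s=\sum_{t\in T}\lambda_t\bv_t
\]
with disjoint $S,T$ and positive coefficients. Applying $\bom_j^T$ shows that both sets are non-empty. Scale the relation so that $\bom_j^T\bv=-h$. Then the coefficients on each side sum to at most $1$. Taking the inner product of the two sides gives $\Vert\bv\Vert_{\ba}^2\leq\delta$, a contradiction.
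\end{proof}

\begin{proof}[Proof of \cref{th:upper}, first bound]
For $|\tau|\leq k$ let $\cA_\tau=\{\ba\in\cA:\tau\subset\sigma(\ba)\}$. We show $|\cA_\tau|\leq(d+1)^{k-|\tau|}$ by downward induction on $|\tau|$. The case $\tau=\emptyset$ is the assertion.

Suppose $|\cA_\tau|\geq2$. By \cref{lem:pair}(i), every $\ba\in\cA_\tau$ has $\sigma(\ba)\neq\tau$. Hence $|\tau|<k$ and $\ba\notin P_\tau$. For $\bp\in P_\tau$ and $\ba\in\cA_\tau$, (\ref{center}) gives
\[
 q_\tau(\ba,\bp)=E(\ba)+\sum_{j\in\sigma(\ba)\setminus\tau}\ell_j(\ba)\ell_j(\bp)\leq E(\ba)<q_{\sigma(\ba)}(\bp,\bp)\leq q_\tau(\bp,\bp).
\]
Since $q_\tau(\cdot,\bp)$ is affine, $\bp\notin\conv(\cA_\tau)$. Thus the sets $\conv(\cA_\tau)\cap\{\ell_j\leq0\}$, $j\notin\tau$, have empty intersection. By Helly's theorem, so do at most $d+1$ of them. Every $\ba\in\cA_\tau$ activates one of the corresponding neurons. So $\cA_\tau$ is covered by at most $d+1$ sets $\cA_{\tau\cup\{j\}}$ with $j\notin\tau$.
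\end{proof}

\begin{proof}[Proof of \cref{th:upper}, second bound]
Assume $\cA\neq\emptyset$, and let $Z=\conv(\cA)$.

\emph{Step 1: a convex kernel.} Choose $\varepsilon>0$ with $2\varepsilon\Vert\bx\Vert^2\leq\delta$ on $Z$, and define
\[
 K(\bx,\bp)=q_{[n]}(\bx,\bp)+\sum_{j=1}^n\ell_j(\bx)^-\ell_j(\bp)^-+\varepsilon\big(\Vert\bx\Vert^2+\Vert\bp\Vert^2\big).
\]
This function is symmetric, continuous, and strictly convex in each argument. Let $\ba\in\cA$ and $\bx,\bp\in Z\cap P_{\sigma(\ba)}$. For $j\notin\sigma(\ba)$ we have $\ell_j(\bx)^-\ell_j(\bp)^-=\ell_j(\bx)\ell_j(\bp)$. So the first two terms of $K$ add up to
\[
 q_{\sigma(\ba)}(\bx,\bp)+\sum_{j\in\sigma(\ba)}\ell_j(\bx)^-\ell_j(\bp)^- .
\]
The last sum is non-negative and vanishes for $\bx=\ba$. By (\ref{center}),
\begin{equation}\label{kernel}
 K(\bx,\bp)\geq E(\ba)+\langle\bx-\ba,\bp-\ba\rangle_{\ba},\qquad K(\ba,\bp)\leq E(\ba)+\delta .
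\end{equation}

\emph{Step 2: successive minimizers.} For $\ba\in\cA$ and $t=1,\ldots,d$, let $\bp_t=\bp_t(\ba)$ be the minimizer on $Z\cap P_{\sigma(\ba)}$ of
\[
 F_1(\bx)=\Vert\bx\Vert^2,\qquad F_t(\bx)=\max_{s<t}K(\bx,\bp_s)\quad(t\geq2).
\]
It exists and is unique, because the domain is compact, convex and contains $\ba$, and $F_t$ is continuous and strictly convex. Let $m_t=m_t(\ba)$ be the minimum value. For $s<t$, (\ref{kernel}) gives
\begin{equation}\label{chain}
 K(\bp_s,\bp_t)\leq m_t\leq F_t(\ba)\leq E(\ba)+\delta,\qquad\text{hence}\qquad\langle\bp_s-\ba,\bp_t-\ba\rangle_{\ba}\leq\delta .
\end{equation}

The sequence $(\bp_1,\ldots,\bp_d)$ determines $\ba$. Indeed, suppose that $\ba\neq\bb$ share it, and name them so that $E(\bb)\leq E(\ba)$. By \cref{lem:pair}(i) there is $j\in\sigma(\ba)\setminus\sigma(\bb)$. The points $\bp_1,\ldots,\bp_d,\bb$ lie in $P_{\sigma(\bb)}$, so $\ell_j\leq0$ at all of them. By \cref{lem:pair}(ii), $\langle\bb-\ba,\bp_s-\ba\rangle_{\ba}\leq0$ for every $s$. Together with (\ref{chain}), these $d+1$ points contradict \cref{lem:obtuse}(ii).

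\emph{Step 3: small certificates.} Call $\ba$ \textbf{ambiguous at stage $t$} if some $\bb\in\cA\setminus\{\ba\}$ has $\bp_s(\bb)=\bp_s(\ba)$ for all $s<t$. Put $H_j=Z\cap\{\ell_j\leq0\}$. We claim that in this case there is $R_t(\ba)\subset[n]\setminus\sigma(\ba)$ such that
\begin{equation}\label{cert}
 \bp_t(\ba)\ \text{ is the unique minimizer of }F_t\text{ on }\ Z\cap\bigcap_{j\in R_t(\ba)}H_j,
\end{equation}
with $|R_1(\ba)|\leq d$ and $|R_t(\ba)|\leq d+2-t$ for $t\geq2$. By strict convexity, it suffices to have $F_t\geq m_t$ on the set in (\ref{cert}).

Let $t=1$. The set $U=Z\cap\{F_1<m_1\}$ and the sets $H_j$, $j\notin\sigma(\ba)$, have empty intersection. Helly's theorem selects at most $d+1$ of them with empty intersection. The selection includes $U$, since $\ba$ lies in all the other sets. Let $R_1(\ba)$ index the selected $H_j$.

Let $t\geq2$. We first show that
\begin{equation}\label{strict}
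 K(\bp_s,\bp_{s'})<m_t\qquad\text{for distinct }s,s'<t .
\end{equation}
This is vacuous for $t=2$. For $t\geq3$ we have $F_2\leq\cdots\leq F_t$, so the left side is at most $m_{t-1}$, and $m_{t-1}\leq m_t$. Suppose that $m_{t-1}=m_t$. Then $\bp_t$ also minimizes $F_{t-1}$, so $\bp_t=\bp_{t-1}$. By (\ref{chain}), $\Vert\bp_{t-1}-\ba\Vert_{\ba}^2\leq\delta$. However, $\bp_{t-1}\in P_{\sigma(\bb)}$ for the point $\bb$ that makes $\ba$ ambiguous, and there is $j\in\sigma(\ba)\setminus\sigma(\bb)$. This contradicts \cref{lem:obtuse}(i), and (\ref{strict}) follows.

Now the convex sets
\[
 U_s=Z\cap\{\bx:K(\bx,\bp_s)<m_t\}\quad(s<t),\qquad H_j\quad(j\notin\sigma(\ba))
\]
have empty intersection. Again select at most $d+1$ of them with empty intersection. By (\ref{strict}), the point $\bp_s$ lies in all these sets except possibly $U_s$. Hence the selection includes each of the $t-1$ sets $U_s$, and at most $d+2-t$ of the $H_j$. Let $R_t(\ba)$ index the latter. This proves the claim.

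\emph{Step 4: counting.} Let $R(\ba)$ be the union of the sets $R_t(\ba)$ over the stages $t\leq d$ at which $\ba$ is ambiguous. Then $R(\ba)\cap\sigma(\ba)=\emptyset$ and
\[
 |R(\ba)|\leq d+\sum_{t=2}^d(d+2-t)=D .
\]
Order $\cA$ lexicographically by the real vector $(m_1,\bp_1,\ldots,m_d,\bp_d)$. By Step 2 there are no ties.

Let $\bb$ precede $\ba$, and let $t$ be the first index with $\bp_t(\bb)\neq\bp_t(\ba)$. Then $\ba$ is ambiguous at stage $t$. The two points have the same functions $F_1,\ldots,F_t$, and so the same values $m_s$ for $s<t$. Hence $F_t(\bp_t(\bb))=m_t(\bb)\leq m_t(\ba)$. If $\sigma(\bb)$ were disjoint from $R_t(\ba)$, then $\bp_t(\bb)$ would belong to the set in (\ref{cert}), contradicting uniqueness. Thus $\sigma(\bb)\cap R(\ba)\neq\emptyset$. The skew set-pair inequality for the pairs $(\sigma(\ba),R(\ba))$ gives $|\cA|\leq\binom{k+D}{k}$.
\end{proof}

The constructions are easier to describe without normalizing the quadratic part of the energy.

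\begin{definition}
A \textbf{potential} on $\R^d$ is a function $E=g-\sum_j(\ell_j^+)^2$, together with its list of affine neurons $\ell_j$, where $g$ is a polynomial of degree at most $2$. A \textbf{well} is a point at which no $\ell_j$ vanishes, the gradient of $E$ is zero, and the Hessian of $E$ is positive definite.
\end{definition}

Sums of potentials are potentials. If $E$ has a well, then $g$ has positive definite Hessian. After an invertible affine change of variables and the addition of a constant, we may then assume $g(\bx)=\Vert\bx\Vert^2$. Now $E$ is the energy of a tied ReLU network $f$. At a well, $\Jac_f=\bI-\frac12\nabla^2E$ is positive semidefinite with all eigenvalues below $1$. So wells become stable fixed points with the same active sets, and it suffices to construct wells.

\begin{lemma}\label{lem:switch}
Let $X\subset\R^d$ be finite, let $\ell$ be an affine function without zeros in $X$, and let $g$ be a polynomial of degree at most $2$. There is a potential that equals $g$ near each $\bx\in X$ with $\ell(\bx)>0$, and equals $0$ near the other points of $X$. At each point of $X$, none of its neurons vanishes and at most $2(d+1)$ are active.
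\end{lemma}
\begin{proof}
The polynomial $g$ is a sum of $d+1$ products of two affine functions. Each product has the form $\mu^2-\nu^2$ with $\mu,\nu$ affine. For one such term, take the polynomial part $M^2\ell^2+\mu^2$ and the four neurons
\[
 (M\ell\pm\nu)/\sqrt2,\qquad(-M\ell\pm\mu)/\sqrt2 ,
\]
where $M|\ell|>\max\{|\mu|,|\nu|\}$ on $X$. Near a point of $X$ with $\ell>0$, exactly the first two neurons are active, and their squares add up to $M^2\ell^2+\nu^2$. Near the other points, exactly the last two are active, and their squares add up to $M^2\ell^2+\mu^2$. The potential thus equals $\mu^2-\nu^2$ and $0$, respectively. Add the $d+1$ potentials obtained in this way.
\end{proof}

\begin{lemma}\label{lem:lift}
Suppose that a potential on $\R^m$ has $w\geq1$ wells with at most $k$ active neurons each. Then, for every integer $r\geq1$, some potential on $\R^{m+1}$ has $(r+1)^mw$ wells with at most $k+4m^2(m+2)r$ active neurons each.
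\end{lemma}
\begin{proof}
\emph{Step 1: tilting the neurons.} We may write the given potential as $\Vert\bxi\Vert^2-\sum_j(\lambda_j(\bxi)^+)^2$. On $\R^m\times\R$ put
\[
 G(\bxi,\theta)=\Vert\bxi\Vert^2+\theta^2-\sum_j\big(\tilde\lambda_j(\bxi,\theta)^+\big)^2,\qquad\tilde\lambda_j(\bxi,\theta)=\lambda_j(\bxi)+\eta\theta .
\]
For $\eta=0$, each given well $\bxi$ yields a well $(\bxi,0)$ of $G$. The minimizer of a positive definite quadratic depends continuously on its coefficients, and the sign conditions at a well are strict. So we can fix $\eta>0$ such that $G$ has a set $Y$ of $w$ wells with the same active sets.

\emph{Step 2: copies on a paraboloid.} Use coordinates $(\by,t)\in\R^m\times\R$. For $\bal\in\{0,\ldots,r\}^m$ and $\varepsilon>0$ define
\[
 h_{\bal}(\by,t)=t+2\bal^T\by-\Vert\bal\Vert^2,\qquad T_{\bal}(\by,t)=\Big(\frac{\by-\bal}{\varepsilon},\ \frac{h_{\bal}(\by,t)}{\varepsilon^2}\Big).
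\]
The affine map $T_{\bal}$ is invertible. Let $X_{\bal}=T_{\bal}^{-1}(Y)$ and $\ell_{\bal,j}=\tilde\lambda_j\circ T_{\bal}$.

As $\varepsilon\to0$, the points of $X_{\bal}$ tend to $(\bal,-\Vert\bal\Vert^2)$, and $\varepsilon^2\ell_{\bal,j}$ tends to $\eta h_{\bal}$ uniformly on bounded sets. Moreover,
\[
 h_{\bal}(\bbe,-\Vert\bbe\Vert^2)=-\Vert\bal-\bbe\Vert^2\leq-1\qquad\text{for grid points }\bbe\neq\bal .
\]
We can therefore fix $\varepsilon$ so small that
\begin{enumerate}
\item[(a)] $\ell_{\bal,j}<0$ on $X_{\bbe}$ for all $j$ and all $\bbe\neq\bal$;
\item[(b)] $\Vert\by-\bal\Vert<1/4$ for all $\bal$ and all $(\by,t)\in X_{\bal}$.
\end{enumerate}
By (b), the sets $X_{\bal}$ are disjoint. Let $X$ be their union.

\emph{Step 3: the quadratic parts.} We construct a potential $E_0$ that equals $\Vert T_{\bal}(\cdot)\Vert^2$, up to an additive constant, near each $X_{\bal}$. Let
\[
 g_{\bal}=\Vert T_{\bal}(\cdot)\Vert^2-\varepsilon^{-4}\Vert\bal\Vert^4=\varepsilon^{-2}\Vert\by-\bal\Vert^2+\varepsilon^{-4}\big(h_{\bal}^2-\Vert\bal\Vert^4\big).
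\]
As a polynomial in $\bal$, this has degree at most $3$, and each monomial involves at most two coordinates of $\bal$. Its coefficients are polynomials of degree at most $2$ in $(\by,t)$. Let $V$ consist of the $m^2$ vectors $\be_i$ and $\be_i\pm\be_j$, $i<j$, where the $\be_i$ are the standard basis vectors. The identities
\[
 4ab=(a+b)^2-(a-b)^2,\qquad6a^2b=(a+b)^3-(a-b)^3-2b^3
\]
show that $g_{\bal}=\sum_{\bv\in V}g^{\bv}_{\bv^T\bal}$, where each $g^{\bv}_i$, $i\in\mathbb Z$, is a polynomial of degree at most $2$ in $(\by,t)$.

On the grid, $\bv^T\bal$ ranges over an integer interval $\{i_{\bv},\ldots,i'_{\bv}\}$ with $i'_{\bv}-i_{\bv}\leq2r$. For each $\bv\in V$ and $i_{\bv}<i\leq i'_{\bv}$, apply \cref{lem:switch} to the set $X$, the affine function $\bv^T\by-i+\frac12$, and the polynomial $g^{\bv}_i-g^{\bv}_{i-1}$. By (b), this affine function is positive on $X_{\bal}$ if $i\leq\bv^T\bal$, and negative otherwise. Let $E_0$ be the sum of $\sum_{\bv}g^{\bv}_{i_{\bv}}$ and these at most $2rm^2$ potentials. The sums telescope, so $E_0=g_{\bal}$ near $X_{\bal}$. At each point of $X$, no neuron of $E_0$ vanishes, and at most $2rm^2\cdot2(m+2)$ are active.

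\emph{Step 4: assembling.} Put $E=E_0-\sum_{\bal,j}(\ell_{\bal,j}^+)^2$. By (a), near $X_{\bal}$ we have $E=G\circ T_{\bal}$ up to an additive constant. Hence all $(r+1)^mw$ points of $X$ are wells of $E$. At each of them, at most $k$ of the neurons $\ell_{\bal,j}$ are active.
\end{proof}

\begin{proof}[Proof of \cref{th:lower}]
For an integer $r\geq1$, consider on $\R$ the potential
\[
 E(x)=\big(r+\tfrac12\big)x(x-r)-\sum_{i=1}^r\Big[\big((x-i+\tfrac34)^+\big)^2+\big((i-\tfrac14-x)^+\big)^2\Big].
\]
At $x\in\{0,\ldots,r\}$, the first neuron of pair $i$ is active if $i\leq x$, and the second if $i>x$. No neuron vanishes. The sum has derivative
\[
 2\Big(rx-\frac{r(r+1)}2+\frac r4+\frac x2\Big)=(2r+1)x-r^2-\frac r2
\]
there, which is also the derivative of the polynomial part. So $E'(x)=0$ and $E''(x)=1$. We obtain $r+1$ wells with $r$ active neurons each. With \cref{th:upper}, this gives $N(1,k)=k+1$.

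Now apply \cref{lem:lift} for $m=1,\ldots,d-1$. The resulting potential on $\R^d$ has $(r+1)^{1+\binom d2}$ wells. Since $4m^2(m+2)\leq2(m+1)^4-2m^4$, each of them has at most
\[
 r\Big(1+\sum_{m=1}^{d-1}4m^2(m+2)\Big)\leq2d^4r
\]
active neurons. The choice $r=\lfloor k/(2d^4)\rfloor$ proves the first bound, which is trivial if $r=0$.

The second bound is trivial for $k>d$, so let $m=\lfloor d/k\rfloor\geq1$. Take unit vectors $\bv_0,\ldots,\bv_m\in\R^m$ with $\bv_i^T\bv_j=-1/m$ for $i\neq j$, and take $\gamma>0$ with $m/(m+1)<\gamma^2<1$. The potential
\[
 \Vert\bx\Vert^2-\sum_{i=0}^m\big((\gamma\bv_i^T\bx+1)^+\big)^2
\]
has the $m+1$ wells $\gamma\bv_i/(1-\gamma^2)$. Indeed, at this point neuron $i$ has the value $1/(1-\gamma^2)$, and every other neuron has the value $1-\gamma^2/(m(1-\gamma^2))<0$. Add $k$ copies of this potential in disjoint sets of variables, together with the squares of the remaining $d-km$ variables. The result has $(m+1)^k$ wells with $k$ active neurons each. For $k=1$, this and \cref{th:upper} give $N(d,1)=d+1$.
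\end{proof}

\end{document}
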